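# Optimal PAC-Bayes bounds for stable algorithms with Gaussian randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rivasplata et al. (2018) bounded the risk of a stable Hilbert space valued algorithm whose output is randomized with Gaussian noise. We determine the worst-case generalization gap in their setting, up to a universal constant, for every sample size, noise level and risk level, and every failure probability $\delta\le10^{-3}$. In the optimal bound the leading stability term does not depend on $\delta$ and is almost linear in the risk. We also tighten their KL inequality for all parameter values and identify its best leading coefficient. The optimal rate cannot be deduced from uniform stability or differential privacy alone.

## 1 Introduction

This paper studies what algorithmic stability can contribute to a PAC-Bayes analysis. An algorithm learns a vector in a Hilbert space and predicts with a Gaussian perturbation of that vector. We ask how far the risk can exceed the empirical risk when no single example can move the vector much.

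Bousquet and Elisseeff (2002) derived exponential risk bounds from stability of the loss. These were sharpened by Feldman and Vondrák (2019) and Bousquet et al. (2020), and brought to optimal order by Nguyen-Cung and Nguyen (2026a,b). Liu et al. (2017) worked with stability of the hypothesis itself. Rivasplata et al. (2018) combined that notion with distribution-dependent priors (Catoni, 2007), by centering a Gaussian prior at the expected output. In all these bounds the stability coefficient is multiplied by a power of $\log(1/\delta)$.

Let $\mu$ be the ratio of hypothesis sensitivity to noise level, and let $t=\log(1/\delta)$. We show that at risk level $p$ the worst-case gap has order

$$
\Gamma=\min\left\{p,\ \ \mu p\sqrt{\log(e/p)}+\sqrt{\frac{pt}{n}}+\frac{p^{3/4}\sqrt{\mu t}}{n^{1/4}}\right\}. \tag{1}
$$

Stability and confidence interact only in the last term, which vanishes as $n$ grows. All three terms are necessary, already for linear classifiers under the 0-1 loss.

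## 2 Main Results

The sample $S=(Z_1,\dots,Z_n)$ is i.i.d. with law $P$ on a Polish space $\mathcal Z$, and $P_n$ is its empirical measure. An algorithm is a Borel map $\mathsf A:\mathcal Z^n\to\mathcal H$ into a separable Hilbert space. The loss $\ell(w,z)$ is Borel with values in $[0,1]$. For a distribution $Q$ over hypotheses, put $R(Q,P)=\iint\ell\,dP\,dQ$, and define $R(Q,P_n)$ likewise. Two samples are *neighbours* if their Hamming distance $d_H$ is at most one.

**Definition 1** (Rivasplata et al., 2018). The *hypothesis sensitivity* $\beta_n$ is the supremum of $\|\mathsf A(s)-\mathsf A(s')\|$ over neighbours $s,s'$.

Given $\sigma>0$, predictions are randomized according to $Q_S=\mathcal N(\mathsf A(S),\sigma^2I)$. Appendix C explains this in infinite dimension. Throughout, $\mu>0$ satisfies $\beta_n\le\mu\sigma$, and

$$
R=R(Q_S,P),\qquad \hat R=R(Q_S,P_n),\qquad t=\log(1/\delta).
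$$

We write $KL_+(q\|r)$ for the divergence between Bernoulli laws if $q<r$, and set it to zero otherwise. With $\Phi$ the standard normal distribution function, let

$$
\Delta_m(\epsilon)=\Phi\Big(\frac m2-\frac\epsilon m\Big)-e^\epsilon\,\Phi\Big(-\frac m2-\frac\epsilon m\Big).
$$

### 2.1 An optimal bound for stable algorithms with Gaussian randomization

**Theorem 2.** Fix $\epsilon\in\mathbb R$, $\eta>0$ and $\alpha\in(0,1)$, and let $m=\mu/\sqrt{1-\alpha}$. For any $\delta\in(0,1)$, with probability $\ge1-\delta$,

$$
R\le\Delta_m(\epsilon)+e^{\epsilon+3\eta/2}\left(\hat R+\frac{t}{\eta n}+\frac{\mu^2(1+t)^2}{2\alpha\eta^3n}\right). \tag{2}
$$

Tuning the parameters gives the rate (1).

**Corollary 3.** For any $p\in(0,1]$ and $\delta\in(0,1/e]$,

$$
\Pr\{R\le p\ \text{ and }\ R-\hat R>7\,\Gamma\}\le\delta .
$$

In particular, with probability $\ge1-\delta$,

$$
R-\hat R\le7\Big(\mu+\sqrt{t/n}+\sqrt{\mu t}\,/n^{1/4}\Big).
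$$

**Theorem 4.** There is a universal $c>0$ with the following property. Let $n\ge1$, $\mu,\sigma>0$, $p\in(0,1]$ and $\delta\in(0,10^{-3}]$. Then there are a finite-dimensional linear classification problem with the 0-1 loss, and an algorithm with $\beta_n\le\mu\sigma$, such that $R\le p$ always and

$$
\Pr\{R-\hat R\ge c\,\Gamma\}>\delta .
$$

Theorem 2 has a simple large-sample form. For $x\in[0,1]$ we have $\inf_\epsilon\{\Delta_\mu(\epsilon)+e^\epsilon x\}=\Phi(\Phi^{-1}(x)+\mu)$. By compactness, finitely many $\epsilon$ attain this infimum to any prescribed accuracy, uniformly in $x$. Take a union bound over them and let $\eta,\alpha\to0$ slowly. For fixed $\mu$ and $t=o(\sqrt n)$, we get with probability $\ge1-\delta$

$$
R\le\Phi\big(\Phi^{-1}(\hat R)+\mu\big)+o(1). \tag{3}
$$

### 2.2 A PAC-Bayes bound with the expected posterior as prior

The next result has the same form as the main theorem of Rivasplata et al. (2018) and has no parameters to tune. Its prior is the mixture $\bar Q=\mathbb E\,Q_S$, as in Catoni (2007).

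**Theorem 5.** Let $\delta\in(0,1)$, $\kappa=\mu\sqrt n/2$, and

$$
K=\min\Big\{\kappa^2+\big(\tfrac32\kappa^2t\big)^{2/3}+\kappa t,\ \ \kappa^2(1+\sqrt t)^2\Big\}.
$$

With probability $\ge1-\delta$ we have $KL(Q_S\|\bar Q)\le K$. Consequently, with probability $\ge1-2\delta$,

$$
KL_+(\hat R\|R)\le\frac{K+\log\frac{n+1}\delta}{n}.
$$

For fixed $\mu$ and $t=o(\sqrt n)$, the right side tends to $\mu^2/4$. Appendix A.1 shows that no smaller coefficient than $1/4$ is valid for all $\mu$.

### 2.3 A bound for SVM with Gaussian randomization

Consider the SVM minimizing the average hinge loss plus $\frac\lambda2\|w\|^2$, with features of norm at most one. It has $\beta_n\le2/(\lambda n)$ (Bousquet and Elisseeff, 2002; Rivasplata et al., 2018, Section 2.2). Substituting $\mu=2/(\lambda\sigma n)$ gives the following.

**Corollary 6.** Fix $p\in(0,1]$ and $\delta\in(0,1/e]$. With probability $\ge1-\delta$, the 0-1 risks of the randomized SVM satisfy either $R>p$ or

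$$
R\le\hat R+7\left(\frac{2p\sqrt{\log(e/p)}}{\lambda\sigma n}+\sqrt{\frac{pt}n}+\Big(\frac pn\Big)^{3/4}\sqrt{\frac{2t}{\lambda\sigma}}\right).
$$

## 3 Comparison to other bounds

We put the competing bounds in our notation. Statements about orders assume $t\ge1$ and $R\le p$.

### 3.1 Bound of Rivasplata et al. (2018)

Their main theorem says that with probability $\ge1-2\delta$,

$$
KL_+(\hat R\|R)\le\frac{\kappa^2(\sqrt2+\sqrt t)^2+\log\frac{n+1}\delta}{n}. \tag{4}
$$

The right side of Theorem 5 is always strictly smaller. Inequality (4) gives a gap of order $\mu\sqrt{pt}+\sqrt{p(t+\log n)/n}$. Compared with this, (1) removes $\log n$, and in the leading term it removes $\sqrt t$ and replaces $\sqrt p$ by $p\sqrt{\log(e/p)}$.

For a numerical example, take $n=10^6$, $\mu=1/2$, $\delta=0.01$ and $\hat R=0.01$.

| Bound | Resulting upper bound on $R$ |
|---|---|
| Inequality (4) | about $0.57$ |
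| Theorem 5 | below $0.10$ |
| Theorem 2 with $(\epsilon,\eta,\alpha)=(1,\,0.3,\,0.1)$ | below $0.06$ |

### 3.2 Bounds from uniform and argument stability

The averaged loss $\int\ell(w,z)\,dQ_S(w)$ is uniformly stable with coefficient $\mu/\sqrt{2\pi}$. Nguyen-Cung and Nguyen (2026b) therefore give a gap of order $\mu t+\sqrt{pt/n}+t/n$. They also show that the term $\mu t$ is unavoidable under uniform stability. For linear classifiers, the bound of Liu et al. (2017) applied to the averaged loss has order $\mu\sqrt t+\sqrt{t/n}$.

### 3.3 Bounds from differential privacy

A draw from $Q_S$ is $\mu$-Gaussian differentially private, or $\mu$-GDP (Dong et al., 2022). This means that for every event $E$, the value $\Phi^{-1}(Q_s(E))$ changes by at most $\mu$ between neighbours. Transfer theorems (Bassily et al., 2016; Jung et al., 2020) lead to a gap of order $\mu\sqrt t+\sqrt{t/n}$, up to logarithmic factors.

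Lampert et al. (2026) bound the approximate max-information of the Gaussian mechanism linearly in $n$. A complexity term of that size leaves a constant on the right of a KL inequality. Unlike (3), it then cannot certify a vanishing risk at fixed $\mu$. We do not compare their constants with those of Theorem 5.

When $\mu=n^{-1/6}$, $t=n^{1/3}$ and $p=1$, none of the earlier gap bounds displayed in this section tends to zero, whereas $\Gamma=O(n^{-1/6})$. A better transfer theorem could not close this difference.

**Proposition 7.** There is a universal $C$ such that, for all $n\ge1$ and $\mu\in(0,1]$, some $\mu$-GDP classification algorithm and some $P$ have the following property. With probability at least $e^{-C/\mu^2}$, the average risk exceeds the average empirical risk by at least $1/40$.

This probability does not decay with $n$. Under Gaussian randomization with a small fixed $\mu$, Corollary 3 makes it at most $e^{-\Omega(\sqrt n)}$.

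## 4 Proofs

Rescale so that $\sigma=1$, and write $a(s)$ for the rescaled output. Then $\|a(s)-a(s')\|\le\mu\,d_H(s,s')$, so $a$ is bounded. We first quote the standard tools.

* **Change of measure.** $\int f\,dQ\le KL(Q\|Q_0)+\log\int e^f\,dQ_0$.
* **Gaussian divergence.** $KL(\mathcal N(x,vI)\|\mathcal N(x',vI))=\|x-x'\|^2/(2v)$.
* **Gaussian testing** (Neyman–Pearson; see Balle and Wang, 2018). Let $G,G'$ be Gaussians with covariance $vI$ whose centers are at most $m\sqrt v$ apart. For $0\le f\le1$ and $\xi\sim\mathcal N(0,1)$,
$$
\int f\,dG'\le e^\epsilon\int f\,dG+\Delta_m(\epsilon),\qquad \Delta_m(\epsilon)=\mathbb E\big(1-e^{\epsilon-m^2/2-m\xi}\big)_+ . \tag{5}
$$
* **PAC-Bayes bound** (Langford, 2005; Maurer, 2004, for losses in $[0,1]$). Fix $Q_0$. With probability $\ge1-\delta$, every $Q$ satisfies $n\,KL_+(R(Q,P_n)\|R(Q,P))\le KL(Q\|Q_0)+\log\frac{n+1}\delta$.
* **Subadditivity of entropy** (Boucheron et al., 2013, Chapter 4). Let $\operatorname{Ent}f=\mathbb E f\log f-\mathbb Ef\log\mathbb Ef$ for $f(S)\ge0$. Then $\operatorname{Ent}f\le\sum_i\mathbb E\operatorname{Ent}_if$, where a subscript $i$ means integration over $Z_i$ only.

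To prove Theorem 2, we tilt the law of the sample towards the set where (2) fails. We then move the output to that of the nearest failing sample. This displacement need not be stable, so we split the noise in two. One part hides individual examples, and the other pays for the displacement through a change of measure.

Two ingredients have precedents. Studying the law of the data given a private output follows Rogers et al. (2016) and Jung et al. (2020). The tilt plays a role similar to the monitor of Bassily et al. (2016).

### 4.1 Tilted samples and displaced outputs

**Lemma 8.** Let $D:\mathcal Z^n\to\mathbb R$ and $b:\mathcal Z^n\to\mathcal H$ be bounded and Borel, with $D$ changing by at most one between neighbours. Let $S$ have the law $\nu$ with $d\nu/dP^n\propto e^{-\eta D}$, and let $Q'=\mathcal N(a(S)+b(S),I)$. With the parameters of Theorem 2,

$$
\mathbb E_\nu R(Q',P)\le\Delta_m(\epsilon)+e^{\epsilon+3\eta/2}\left(\mathbb E_\nu R(Q',P_n)+\frac{\mathbb E_\nu\|b(S)\|^2}{2\alpha\eta n}\right).
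$$

*Proof.* Given $S\sim\nu$, draw independently

$$
U\sim\mathcal N(a(S),(1-\alpha)I),\qquad V\sim\mathcal N(b(S),\alpha I).
$$

Then $W=U+V$ has conditional law $Q'$. Let $g_i(z)=g_i(z\mid Z_{1:i-1},U)$ be the conditional density of $Z_i$ given $(Z_{1:i-1},U)$, with respect to $P$. Put

$$
L_i(w)=\int\ell(w,z)g_i(z)\,dP(z),\qquad H_i=\int\big(1-e^{\epsilon+\eta}g_i\big)_+\,dP .
$$

Since $0\le\ell\le1$, we have for all $w$ simultaneously

$$
\int\ell(w,z)\,dP(z)\le e^{\epsilon+\eta}L_i(w)+H_i. \tag{6}
$$

*Step 1: $\mathbb EH_i\le\Delta_m(\epsilon)$.* Let $f(z,u)=\mathbf 1[e^{\epsilon+\eta}g_i(z\mid Z_{1:i-1},u)<1]$. By the definition of $g_i$,

$$
\mathbb EH_i=\mathbb E\int f(z,U)\,dP(z)-e^{\epsilon+\eta}\,\mathbb Ef(Z_i,U).
$$

Condition on all examples except $Z_i$, which fixes the function $f$. Let $\nu_i$ be the conditional law of $Z_i$, and let $G_z$ be the law of $U$ when $Z_i=z$. The assumption on $D$ gives $P\le e^\eta\nu_i$. The centers of the $G_z$ are within $\mu=m\sqrt{1-\alpha}$ of each other. By (5),

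$$
\begin{aligned}
\iiint f(z,u)\,dG_{z'}(u)\,d\nu_i(z')\,dP(z)
&\le\Delta_m(\epsilon)+e^\epsilon\iint f(z,u)\,dG_z(u)\,dP(z)\\
&\le\Delta_m(\epsilon)+e^{\epsilon+\eta}\iint f(z,u)\,dG_z(u)\,d\nu_i(z).
\end{aligned}
$$

Averaging over the other examples proves the claim.

*Step 2: comparing $L_i$ with the empirical loss.* This is Catoni's (2007) argument, carried out conditionally on $U$. For a fixed $v$, set

$$
\Psi(v)=\sum_{i=1}^n\big[(1-e^{-\eta})L_i(U+v)-\eta\,\ell(U+v,Z_i)\big].
$$

On $[0,1]$ we have $e^{-\eta x}\le1-(1-e^{-\eta})x$. Hence the exponential of the $i$th summand has conditional mean at most one given $(Z_{1:i-1},U)$. It follows that $\mathbb Ee^{\Psi(v)}\le1$.

Given $(S,U)$, change measure from the law of $V$ to $G_0=\mathcal N(0,\alpha I)$. Taking expectations and applying Jensen's inequality,

$$
\mathbb E\Psi(V)\le\frac{\mathbb E\|b(S)\|^2}{2\alpha}+\log\int\mathbb Ee^{\Psi(v)}\,dG_0(v)\le\frac{\mathbb E\|b(S)\|^2}{2\alpha}.
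$$

Since $\eta/(1-e^{-\eta})\le e^{\eta/2}$, this yields

$$
\frac1n\sum_i\mathbb EL_i(W)\le e^{\eta/2}\left(\mathbb E_\nu R(Q',P_n)+\frac{\mathbb E_\nu\|b(S)\|^2}{2\alpha\eta n}\right).
$$

Put $w=W$ in (6), average over $i$, and take expectations. The two steps give the lemma. ∎

### 4.2 From expectation to high probability

*Proof of Theorem 2.* Write $R(s)$ and $\hat R(s)$ for the two risks at the sample $s$. Suppose that (2) fails with probability greater than $\delta$. By inner regularity, it fails everywhere on a compact set $B$ with $P^n(B)\ge\delta$.

Let $D(s)=d_H(s,B)$, and let $s^*\in B$ be a nearest point, chosen measurably (Appendix C). Define $\nu$ as in Lemma 8. Since $D=0$ on $B$,

$$
\mathbb E_\nu e^{\eta D}=\Big(\int e^{-\eta D}\,dP^n\Big)^{-1}\le e^t .
$$

Both $\log y$ and $(1+\log y)^2$ are increasing and concave on $[1,\infty)$. Jensen's inequality therefore gives

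$$
\mathbb E_\nu D\le t/\eta,\qquad\mathbb E_\nu D^2\le(1+t)^2/\eta^2 .
$$

Apply Lemma 8 with $b(s)=a(s^*)-a(s)$, so that $Q'=Q_{S^*}$ and $\|b\|\le\mu D$. The samples $S$ and $S^*$ differ in $D$ entries, so $R(Q',P_n)\le\hat R(S^*)+D/n$. Thus

$$
\mathbb E_\nu R(S^*)\le\Delta_m(\epsilon)+e^{\epsilon+3\eta/2}\left(\mathbb E_\nu\hat R(S^*)+\frac t{\eta n}+\frac{\mu^2(1+t)^2}{2\alpha\eta^3n}\right).
$$

But $S^*$ always lies in $B$, where the strict reverse inequality holds pointwise. This is a contradiction. ∎

*Proof of Corollary 3.* If $\Gamma=p$ there is nothing to prove, so assume $\Gamma<p$. Then $\mu<1$. Choose $\alpha=1/2$, so that $m=\sqrt2\mu$, and set

$$
x=\sqrt{2\log(1/p)},\qquad\epsilon=\frac{m^2}2+mx,\qquad\eta=\sqrt{\frac t{np}}+\frac{\sqrt{\mu t}}{(np)^{1/4}} .
$$

By (5), $\Delta_m(\epsilon)\le m\,\mathbb E(\xi-x)_+\le m\,\Phi'(x)\le mp$. As $t\ge1$, the last two terms in the parentheses of (2) are at most $\eta p$ and $4\eta p$.

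Multiply (2) by $e^{-\epsilon-3\eta/2}$ and use $1-e^{-y}\le y$. When $R\le p$ this gives

$$
R-\hat R\le(\epsilon+\tfrac32\eta)p+mp+5\eta p .
$$

Finally, $\epsilon+m\le5\mu\sqrt{\log(e/p)}$, so the right side is at most $7\Gamma$. ∎

### 4.3 Stability implies concentration of the divergence

Let $F(s)=KL(Q_s\|\bar Q)$. Convexity of $KL$ gives $F(s)\le\frac12\mathbb E\|a(s)-a(S)\|^2$, so $F$ is bounded.

The first lemma bounds $F$ under any reweighting of the sample. Its case $\phi=1$ is a mutual information bound of a known type (Bun and Steinke, 2016).

**Lemma 9.** If $\phi(S)>0$ is bounded and $\mathbb E\phi=1$, then $\mathbb E[\phi F]\le\kappa^2+\sum_i\mathbb E\operatorname{Ent}_i\phi$.

*Proof.* Let $q_s$ be the density of $Q_s$ with respect to $\mathcal N(0,I)$. Define the mixtures $Q^\phi=\mathbb E[\phi Q_S]$ and $Q^{\phi,i}=\mathbb E_i[\phi Q_S]/\mathbb E_i\phi$. Apply subadditivity to $\phi(S)q_S(w)$ and integrate over $w\sim\mathcal N(0,I)$:

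$$
\operatorname{Ent}\phi+\mathbb E[\phi\,KL(Q_S\|Q^\phi)]\le\sum_i\Big(\mathbb E\operatorname{Ent}_i\phi+\mathbb E[\phi\,KL(Q_S\|Q^{\phi,i})]\Big). \tag{7}
$$

By data processing, $KL(Q^\phi\|\bar Q)\le\operatorname{Ent}\phi$. So the left side of (7) is at least

$$
KL(Q^\phi\|\bar Q)+\mathbb E[\phi\,KL(Q_S\|Q^\phi)]=\mathbb E[\phi F].
$$

For the right side, fix all examples except $Z_i$ and weight its law by $\phi/\mathbb E_i\phi$. The mixture $Q^{\phi,i}$ minimizes the average of $KL(Q_S\|\cdot)$. Comparing it with the unit Gaussian centered at the weighted mean of $a(S)$ bounds this average by half the weighted variance of $a(S)$. That variance is half the mean squared distance between two independent copies, hence at most $\mu^2/2$. So the last expectation in (7) is at most $\mu^2/4$ for each $i$, and $n\mu^2/4=\kappa^2$. ∎

**Lemma 10.** The function $\sqrt F$ changes by at most $\mu/\sqrt2$ between neighbours. Moreover, for $\lambda>0$,

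$$
\operatorname{Ent}_ie^{\lambda F}\le\tfrac14\lambda^2\mu^2\,\mathbb E_i[Fe^{\lambda F}].
$$

*Proof.* For $x\in\mathcal H$ let $J(x)=KL(\mathcal N(x,I)\|\bar Q)$, which is finite. With $\xi\sim\mathcal N(0,I)$,

$$
J(x)=\tfrac12\|x\|^2-\mathbb E_\xi\log\mathbb E_S\exp\big(\langle a(S),\xi\rangle+\langle a(S),x\rangle-\tfrac12\|a(S)\|^2\big).
$$

By Hölder's inequality, $J-\frac12\|\cdot\|^2$ is concave. So for each $x$ and each unit vector $e$ there is a real $\gamma$ such that

$$
0\le J(x+he)\le J(x)+\gamma h+h^2/2\qquad\text{for all }h\in\mathbb R .
$$

Taking $h=-\gamma$ shows $\gamma^2\le2J(x)$. Hence $\sqrt{J(x+he)}\le\sqrt{J(x)}+|h|/\sqrt2$, which proves the first claim.

Now fix all examples except $Z_i$. Then $\sqrt F$ takes values in some $[u,v]$ with $u\ge0$ and $v-u\le\mu/\sqrt2$. Under any law of $Z_i$ for which $F$ has mean $y$,

$$
\operatorname{Var}F\le(v^2-y)(y-u^2)=(v-u)^2y-(y-uv)^2\le\mu^2y/2 .
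$$

Thus $\psi_i(\lambda)=\log\mathbb E_ie^{\lambda F}$ satisfies $0\le\psi_i''\le\mu^2\psi_i'/2$. It follows that

$$
\frac{\operatorname{Ent}_ie^{\lambda F}}{\mathbb E_ie^{\lambda F}}=\int_0^\lambda h\,\psi_i''(h)\,dh\le\frac{\lambda^2\mu^2}4\,\psi_i'(\lambda).\qquad∎
$$

*Proof of Theorem 5.* Let $\psi(\lambda)=\log\mathbb Ee^{\lambda F}$. Lemmas 9 and 10 with $\phi=e^{\lambda F-\psi(\lambda)}$ give

$$
\psi'(\lambda)\le\kappa^2+\lambda^2\kappa^2\,\psi'(\lambda).
$$

Integrating, $\psi(\lambda)\le\kappa\operatorname{artanh}(\lambda\kappa)$ for $0<\lambda<1/\kappa$.

Put $u=\lambda\kappa$ and $y=u^2/(1-u^2)$. Then $\operatorname{artanh}(u)/u\le1+y/3$ and $1/u\le1+y^{-1/2}$. By Markov's inequality, with probability $\ge1-\delta$,

$$
F\le\frac{\psi(\lambda)+t}\lambda\le\kappa^2(1+y/3)+\kappa t\,(1+y^{-1/2}).
$$

The choice $y=(3t/(2\kappa))^{2/3}$ gives the first expression in $K$.

For the second, Lemma 9 with $\phi=1$ gives $\mathbb E\sqrt F\le\kappa$. By Lemma 10 and McDiarmid's inequality, $\sqrt F\le\kappa+(\mu/\sqrt2)\sqrt{nt/2}=\kappa(1+\sqrt t)$ with probability $\ge1-\delta$.

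Both expressions are deterministic, so we may use the smaller one. A union bound with the PAC-Bayes bound for $Q_0=\bar Q$ completes the proof. ∎

## 5 Discussion

Corollary 3 and Theorem 4 determine, up to a universal constant, the gap that hypothesis sensitivity can guarantee under Gaussian randomization. Proposition 7 shows that this guarantee needs more than the privacy of the noise. In our proof, the extra property is that Gaussian noise splits into independent parts.

Two points remain open. First, the level $p$ is fixed in advance. A union bound over $p=2^{-j}$, $j\ge0$, removes this restriction but replaces $t$ by $t+\log((j+1)(j+2))$, and we have not determined whether that cost is necessary. Second, the best shift in (3) lies between $\mu/\sqrt2$ (Appendix A.1) and $\mu$.

## References

* B. Balle and Y.-X. Wang (2018). Improving the Gaussian mechanism for differential privacy. ICML.
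* R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman (2016). Algorithmic stability for adaptive data analysis. STOC.
* S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford.
* O. Bousquet and A. Elisseeff (2002). Stability and generalization. JMLR.
* O. Bousquet, Y. Klochkov and N. Zhivotovskiy (2020). Sharper bounds for uniformly stable algorithms. COLT.
* M. Bun and T. Steinke (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. arXiv:1605.02065.
* G. Calinescu, H. Karloff and Y. Rabani (2001). Approximation algorithms for the 0-extension problem. SODA.
* O. Catoni (2007). *PAC-Bayesian Supervised Classification*. IMS.
* J. Dong, A. Roth and W. Su (2022). Gaussian differential privacy. JRSS B.
* V. Feldman and J. Vondrák (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. COLT.
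* C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi and M. Shenfeld (2020). A new analysis of differential privacy's generalization guarantees. ITCS.
* R. Kaas and J. Buhrman (1980). Mean, median and mode in binomial distributions. Statistica Neerlandica.
* A. Kechris (1995). *Classical Descriptive Set Theory*. Springer.
* C. Lampert, M. Cairney-Leeming and H. Zakerinia (2026). From privacy to generalization: linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222.
* J. Langford (2005). Tutorial on practical prediction theory for classification. JMLR.
* T. Liu, G. Lugosi, G. Neu and D. Tao (2017). Algorithmic stability and hypothesis complexity. ICML.
* A. Maurer (2004). A note on the PAC Bayesian theorem. arXiv:cs/0411099.
* M. Mendel and A. Naor (2007). Ramsey partitions and proximity data structures. JEMS.
* T. Nguyen-Cung and B. T. Nguyen (2026a). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.
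* T. Nguyen-Cung and B. T. Nguyen (2026b). Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677.
* O. Rivasplata, E. Parrado-Hernández, J. Shawe-Taylor, S. Sun and C. Szepesvári (2018). PAC-Bayes bounds for stable algorithms with instance-dependent priors. arXiv:1806.06827.

## A Proof of Theorem 4

By scaling we take $\sigma=1$. Since $\Gamma/p$ is nonincreasing in $p$, it suffices to treat $p\le1/2$. Inputs lie in $\{0,e_1,\dots,e_d\}\subset\mathbb R^d$, and $w$ predicts $+1$ exactly when $\langle w,x\rangle\ge0$. The symbol $\gtrsim$ hides universal constants.

We give one example for the first term of the sum in (1) and one for the other two. Whichever has the larger gap proves the theorem.

The normal hazard rate $\Phi'(b)/\Phi(-b)$ is at least $\max\{b,3/4\}$ for $b\ge0$. Hence

$$
\Phi(-b-h)\le\Phi(-b)\,e^{-h\max\{b,3/4\}}\qquad(b,h\ge0). \tag{8}
$$

### A.1 The stability term

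Let $X$ be uniform on $e_1,\dots,e_d$, let $Y=+1$, and put $h=\mu/\sqrt2$. Define

$$
\mathsf A(S)_j=b+h\,\mathbf 1[e_j\text{ occurs in }S].
$$

Replacing an example alters at most two coordinates, so $\beta_n\le\mu$. For every sample from $P$,

$$
\hat R=\Phi(-b-h),\qquad(1-n/d)\,\Phi(-b)\le R\le\Phi(-b).
$$

Choose $b\ge0$ with $\Phi(-b)=p$. Since $p\ge\Phi'(b+1)$, we have $\max\{b,3/4\}\gtrsim\sqrt{\log(e/p)}$. For $d$ large enough, (8) gives with probability one

$$
R-\hat R\gtrsim\min\big\{p,\ \mu p\sqrt{\log(e/p)}\big\}.
$$

This example also proves the claim after Theorem 5. Take $b=\sqrt h-h$, let $d\to\infty$, and then let $\mu\to\infty$. For every $n$,

$$
KL_+(\hat R\|R)\ge(1-\hat R)\log\frac1{1-R}-\log2=(1-o(1))\,\frac{\mu^2}4 .
$$

### A.2 The confidence terms

With probability $1-\theta$, let $(X,Y)=(0,+1)$. Otherwise let $X$ be uniform on $e_1,\dots,e_d$, with an independent uniform label $Y\in\{\pm1\}$. Every linear classifier has risk $\theta/2$.

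Let $N$ count the nonzero inputs, and let $T=\sum_iY_iX_i$. If the algorithm outputs $xu$ with $x\ge0$ and $u\in\{\pm1\}^d$, then

$$
R-\hat R=\frac{n\theta-N}{2n}+\Big(\Phi(x)-\frac12\Big)\frac{\langle u,T\rangle}n . \tag{9}
$$

Given $N\ge d$, each coordinate has $\mathbb ET_j^2=N/d$ and $\mathbb ET_j^4\le4(N/d)^2$. Hölder's inequality gives $\mathbb E|T_j|\ge\frac12\sqrt{N/d}$. Also $\mathbb E\|T\|_1^2\le Nd$. By the Paley–Zygmund inequality,

$$
\Pr\big\{\|T\|_1\ge\tfrac14\sqrt{Nd}\ \big|\ N\big\}\ge1/16\qquad(N\ge d). \tag{10}
$$

If $np<16$, take $\theta=p/32$. With probability above $1/2$ we have $N=0$, and then any constant algorithm has gap $p/64\ge\Gamma/64$.

From now on assume $k=\lfloor np\rfloor\ge16$, and set

$$
\theta=\frac kn,\qquad\omega=\max\{1,\mu\sqrt k\},\qquad d=\Big\lfloor\min\Big\{\frac k2,\frac{\omega t}4\Big\}\Big\rfloor\ge1,\qquad L=\frac{\sqrt{kd}}{18}.
$$

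These choices give

$$
\frac Ln\gtrsim\min\Big\{p,\ \sqrt{pt/n}+p^{3/4}\sqrt{\mu t}/n^{1/4}\Big\},
$$

so it suffices to produce a gap $\gtrsim L/n$.

A binomial law with integer mean has that mean as its median (Kaas and Buhrman, 1980), so $\Pr\{N\le k\}\ge1/2$. Chebyshev's inequality gives $\Pr\{N<k/2\}\le1/4$. Together with (10), this shows that

$$
G=\{N\le k,\ \|T\|_1\ge3L\}
$$

has probability at least $1/64$. Note also that $4^{-t/4}/64>\delta$, because $t\ge\log1000$.

**Case $\omega=1$.** On $G$, some sign vector has $\langle u,T\rangle\ge3L$. So there is a fixed $u$ for which $N\le k$ and $\langle u,T\rangle\ge3L$ with probability at least $2^{-d}/64>\delta$. By (9), the constant algorithm $\mathsf A=u$ has the required gap.

**Case $\omega>1$.** We adapt the random partition of Calinescu et al. (2001) and its analysis by Mendel and Naor (2007). Given an ordering $u_1,\dots,u_{2^d}$ of the sign vectors and a threshold $\tau\in[L,2L]$, define

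$$
g_j(S)=\min\Big\{\langle u_j,T\rangle-\tau,\ \min_{l<j}\big(\tau-\langle u_l,T\rangle\big)\Big\},\qquad
\mathsf A(S)=\frac\mu{2\sqrt d}\sum_j\big(g_j(S)\big)_+\,u_j .
$$

We first check stability. For $j\ne l$ we have $g_j+g_l\le0$, so at most one term of the sum is nonzero. Each $g_j$ changes by at most $2$ between neighbours $s,s'$. This gives $\|\mathsf A(s)-\mathsf A(s')\|\le\mu$ unless different indices $j$ and $l$ are active at $s$ and $s'$. In that case $g_j(s)+g_l(s')\le g_j(s)+g_l(s)+2\le2$, and the triangle inequality gives the same bound.

Now choose the ordering and $\tau$ independently and uniformly. Fix a sample in $G$, and let $r=L/\omega$ and $\Lambda(y)=\#\{u:\langle u,T\rangle\ge y\}$. Then $1\le\Lambda(y)\le2^d$ for $y\le3L$.

Consider the first $u_j$ whose score $\langle u_j,T\rangle$ is at least $\tau-r$. If its score is at least $\tau+r$, then $g_j\ge r$. Given $\tau$, this happens with probability $\Lambda(\tau+r)/\Lambda(\tau-r)$. Moreover,

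$$
\frac1L\int_L^{2L}\log\frac{\Lambda(\tau-r)}{\Lambda(\tau+r)}\,d\tau
=\frac1L\Big(\int_{L-r}^{L+r}\log\Lambda-\int_{2L-r}^{2L+r}\log\Lambda\Big)\le\frac{2rd\log2}L .
$$

By Jensen's inequality, $\max_jg_j\ge r$ with probability at least $4^{-d/\omega}\ge4^{-t/4}$.

Averaging over samples, we can fix an ordering and a threshold for which $G\cap\{\max_jg_j\ge r\}$ has probability at least $4^{-t/4}/64>\delta$. On this event the output is $xu_j$, with $x\ge\mu r/(2\sqrt d)=1/36$ and $\langle u_j,T\rangle\ge L$. By (9), the gap is at least $(\Phi(1/36)-\frac12)L/n$. ∎

## B Proof of Proposition 7

We construct a $2\mu$-GDP algorithm; halving $\mu$ gives the statement. Use the problem of Appendix A.2 with $\theta=1$ and $d=n$. The classifier $u\in\{\pm1\}^n$ then has gap $\langle u,T\rangle/(2n)$. Set

$$
r=\lceil64/\mu^2\rceil,\qquad\zeta=\Phi(-\mu r)\le\mu/64,\qquad x=\sqrt{\zeta e^{-64r}/2}.
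$$

Note that $\log(1/x)=O(\mu^{-2})$.

**A private selection that is sometimes nearly deterministic.** Let $\pi_u\propto e^{8\langle u,T\rangle}$ be a probability vector on the sign vectors. Given positive numbers $E_u$, put $C_u=E_u/\pi_u$, and define the distribution $M_S(u)\propto C_u^{-2}$. Between neighbours, $M_S(u)$ changes by a factor of at most $e^{64}$. Let

$$
B=\{s:\ \text{some }u\text{ has }\langle u,T\rangle\ge n/8\text{ and }M_s(u)\ge1-2x^2\}.
$$

Take the $E_u$ to be i.i.d. standard exponentials, so that $C_u$ has rate $\pi_u$. Fix a sample with $\|T\|_1\ge n/4$. Since $2^ne^n\le e^{2n}$, the vectors with score at least $n/8$ carry at least half of $\pi$.

With probability $1/e$, all the $C_v$ are at least one. Conditionally on this, $\mathbb EC_v^{-2}\le\pi_v$. By Markov's inequality, $\Pr\{\sum_{v\ne u}C_v^{-2}\le2\}\ge1/(2e)$ for each $u$.

The events $\{C_u\le x,\ \sum_{v\ne u}C_v^{-2}\le2\}$ therefore have probability at least $\pi_ux/(4e)$. They are disjoint, and each forces $M_S(u)\ge1-2x^2$. So the fixed sample lies in $B$ with probability at least $x/(8e)$. By (10) and averaging, we can fix the $E_u$ so that

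$$
P^n(B)\ge x/(128e)\ge e^{-C/\mu^2}.
$$

**The algorithm.** Let $q(s)=\Phi(-\mu\min\{d_H(s,B),r\})$. With probability $q(S)$, output a draw from $M_S$. Otherwise output a symbol $\perp$, which is then replaced by a uniform sign vector. A uniform sign vector has average gap zero. On $B$ we have $q=1/2$, so the average gap is at least $\frac14\big((1-\zeta)/8-\zeta\big)\ge1/40$.

**Privacy.** By complementation and post-processing, it suffices to consider nonempty events $E$ of sign vectors, before $\perp$ is replaced. For neighbours $s,s'$, first compare $q(s)M_s(E)$ with $q(s)M_{s'}(E)$.

* Suppose both numbers are at most $\zeta$. Their ratio is at most $e^{64}$, so by (8) their images under $\Phi^{-1}$ differ by at most $64/(\mu r)\le\mu$.
* Otherwise $d_H(s,B)<r$, so $s$ and $s'$ are within distance $r$ of one point of $B$. A single $u$ then has mass at least $1-2x^2e^{64r}=1-\zeta$ under both $M_s$ and $M_{s'}$, and necessarily $u\in E$. The two numbers are at most $1/2$ and have ratio at most $1/(1-\zeta)$. By (8), their images differ by at most $2\zeta\le\mu$.

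Next, $q(s)M_{s'}(E)$ and $q(s')M_{s'}(E)$ are the acceptance probabilities of one randomized test under two unit Gaussians whose means are at most $\mu$ apart. By the Neyman–Pearson lemma, their images under $\Phi^{-1}$ differ by at most $\mu$. Adding the two differences shows that the algorithm is $2\mu$-GDP. ∎

## C Gaussian distributions and measurability

When $\mathcal H$ is infinite-dimensional, we follow Rivasplata et al. (2018) and identify it with $\ell_2\subset\mathbb R^{\mathbb N}$. Then $\mathcal N(x,vI)$ is a product measure on $\mathbb R^{\mathbb N}$, and the loss is defined on $\mathbb R^{\mathbb N}\times\mathcal Z$.

By the Cameron–Martin formula, the density of $\mathcal N(x,vI)$ with respect to $\mathcal N(0,vI)$ is $\exp\big((\langle x,w\rangle-\|x\|^2/2)/v\big)$. Here $\langle x,w\rangle=\sum_jx_jw_j$ converges almost surely and is jointly measurable. The Gaussian facts used in Section 4 thus hold unchanged. The pair $(S,U)$ in Lemma 8 also has a positive joint density, which provides the $g_i$.

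For compact $B$, the set $\{s:d_H(s,B)\le j\}$ is a finite union of cylinders over projections of $B$, hence closed. So $D$ is Borel. The set $\{(s,s'):s'\in B,\ d_H(s,s')\le D(s)\}$ is Borel with nonempty compact sections. Every such subset of a product of Polish spaces contains the graph of a Borel map (Kechris, 1995, Theorem 18.18). This map is the selection $s\mapsto s^*$.
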